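\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\title{Safe Non-convex Black-box Optimization under a Hessian Trace Bound\\
Is Dimension-Free, but Certified Safety Is Not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a non-convex function on $\R^d$ under $m$ unknown
constraints, from noisy function values that may only be taken at feasible points. We
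assume a strictly feasible starting point, and functions that are Lipschitz and smooth on
all of $\R^d$ with Hessian traces bounded in absolute value by a known $\tau$. After
normalization, $\tau=d$ is always valid. We give an algorithm that with high probability
measures only feasible points and finds an $\eta$-approximate Fritz John pair, for small
$\eta$, with $\tilde O\big(\tau(\tau+\min\{m,d,\eta^{-2}\})\eta^{-6}\big)$ measurements.
For fixed $\tau$ and $m$ this stays bounded as $d\to\infty$. Under a constraint
qualification the output gives an approximate KKT pair.

The algorithm measures at points whose feasibility does not follow from the data, and we
prove that this is necessary. With all parameters other than $d$ fixed, the optimal number
of measurements is $\tilde\Theta(d^{4/9})$ for algorithms that certify each point before
measuring it. It is $\tilde\Theta(d^{2/5})$ for algorithms that must remain safe with high
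probability even if the trace bound is false. With exact measurements both become
$\tilde\Theta(d^{1/3})$.
\end{abstract}

\section{INTRODUCTION}

When a machine, a controller or a treatment is tuned by experiment, every trial must respect
constraints that are learned only from those same trials. \citet{ukk} posed this
\emph{safe learning} problem for smooth non-convex functions and noisy zero-th order
feedback. They wanted a method that scales to high dimension $d$, and their log barrier
algorithm needs $\tilde O(d^3/\eta^7)$ measurements for one regular constraint. Its safety
rests on a certificate: if $L$-Lipschitz constraints are below $-\alpha$ at a point, then
the ball of radius $\alpha/L$ around it is feasible. In a footnote they remark that random
directions would lower the power of $d$, at the cost of a polynomial dependence on the
failure probability $\delta$.

We ask how much dependence on $d$ is forced by safety itself. To separate this from the cost
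of optimization, we work under a bound on the trace of the Hessian, which makes
unconstrained zero-th order optimization dimension-free. That gain conflicts with the
certificate. A random move of length $\alpha$ typically changes a linear function by only
$\alpha/\sqrt d$. Dimension-free methods therefore make moves of length of order $\sqrt d$,
far outside the certified ball.

\paragraph{Related work.}
\citet{uakk} improved the noisy bound to $\tilde O(d^2/\eta^7)$ and allowed several
constraints, under an extended Mangasarian--Fromovitz condition. \citet{guo} need
$O(d/\eta^2)$ exact measurements. \citet{ul} obtain $\tilde O(\eta^{-6})$ for a single
constraint when noisy gradients are available. Safe Bayesian optimization also expands a
certified set \citep{sui,fiedler}. \citet{linebo} do so along random lines in order to reach
high dimensions, with a convergence rate only in the unconstrained case.

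Without constraints, \citet{malladi} and \citet{yue} showed that the factor $d$ in the
Gaussian random search of \citet{ns} can be replaced by an effective rank of the Hessian.
The preprint \citep{tracenorm} proves this under a pointwise bound on the nuclear norm and
also treats noisy values. \citet{peng} prove the rate $O(\tau/\eta^2)$ for exact values
under a pointwise bound on the sum of the positive eigenvalues. They show that it is optimal
in high dimension and that deterministic methods need $\Omega(d)$ values. These works do not
have to keep their queries inside an unknown feasible set. Random subspace methods for
nonlinear constraints are studied by \citet{nozawa} and \citet{zhang}. Our outer iteration
is the method of feasible directions \citep{zoutendijk,topkis} in a random subspace. The fact
that random projections preserve margins is familiar from learning theory \citep{bbv}.

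\paragraph{Our Contributions.}
Our results assume a strictly feasible start and functions that are Lipschitz and smooth on
all of $\R^d$, with $|\tr\nabla^2f^i|\le\tau$ for a known $\tau$. Table~\ref{tab} summarizes
them.
\begin{enumerate}
\item We give a safe algorithm whose number of measurements is bounded independently of $d$
and is polylogarithmic in $1/\delta$ (Theorem~\ref{thm:upper}). To our knowledge it is the
first such guarantee for safe zero-th order optimization. With $\tau=d$, which is no
restriction, it improves $d^2/\eta^7$ to $d^2/\eta^6$ for KKT pairs under a constraint
qualification (Corollary~\ref{cor:kkt}).
\item We determine, up to logarithms and at fixed accuracy, the dependence on $d$ and on the
noise level under two stronger safety requirements (Theorems~\ref{thm:lower}
and~\ref{thm:tight}). Safety that survives a false trace bound costs $d^{2/5}$, and certified
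safety costs $d^{4/9}$. Thus these forms of safety have a polynomial price in the dimension.
Moreover, certification is strictly suboptimal even when only the Lipschitz constant is
trusted for safety.
\item We show that no bound can be free of both $d$ and $\delta$, even with exact
measurements (Corollary~\ref{cor:delta}).
\end{enumerate}

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
 & Exact values & Noisy values\\
\midrule
\citet{ukk} & $O(d/\eta^3)$ & $\tilde O(d^3/\eta^7)$\\
\citet{guo} (exact), \citet{uakk} (noisy) & $O(d/\eta^2)$ & $\tilde O(d^2/\eta^7)$\\
This paper, $\kappa=\tau+\min\{m,d,\eta^{-2}\}$ & $\tilde O(\kappa/\eta^2)$
  & $\tilde O(\kappa\tau/\eta^6)$\\
\midrule
Safe whenever the trace bound holds & $\Theta(1)$ & $\Theta(1)$\\
Safe even if the trace bound is false & $\tilde\Theta(d^{1/3})$ & $\tilde\Theta(d^{2/5})$\\
Certified & $\tilde\Theta(d^{1/3})$ & $\tilde\Theta(d^{4/9})$\\
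\bottomrule
\end{tabular}
\caption{Top: upper bounds on the number of measurements. The earlier bounds are for
(scaled) KKT pairs under the assumptions of those papers. Ours is for Fritz John pairs, and
for KKT pairs under a constraint qualification. Bottom: the optimal dependence on $d$ when all
other parameters are fixed (Theorem~\ref{thm:tight}).}
\label{tab}
\end{table}

\section{PROBLEM STATEMENT}

\paragraph{Notations and definitions.}
We write $\|\cdot\|$ for the Euclidean norm and for the operator norm. A function is
$M$-smooth if its gradient is $M$-Lipschitz. Its Hessian then exists almost everywhere. The
letter $g$ denotes a standard Gaussian vector in $\R^d$, and $P_tf(x)=\E f(x+\sqrt t\,g)$.

\paragraph{Problem formulation.}
For $m\ge1$ and unknown functions $f^0,\dots,f^m:\R^d\to\R$, the problem is
\[
\min_{x\in D} f^0(x),\qquad D=\{x\in\R^d: f^i(x)\le0,\ i=1,\dots,m\}.
\]

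\begin{assumption}\label{a1}
Each of $f^0,\dots,f^m$ is $1$-Lipschitz and $1$-smooth on $\R^d$.
\end{assumption}
\begin{assumption}\label{a2}
For known $x_0$, $\beta\in(0,1]$ and $\Gamma\ge1$, we have $f^i(x_0)\le-\beta$ for all
$i\ge1$, and $f^0(x_0)-\inf_Df^0\le\Gamma$.
\end{assumption}
\begin{assumption}\label{a3}
For a known $\tau\in[1,d]$, we have $|\tr\nabla^2f^i|\le\tau$ almost everywhere for
$i=0,\dots,m$.
\end{assumption}

General constants $L,M$ reduce to Assumption~\ref{a1} after division by $\max\{L,M\}$. Let
$\cF$ be the class of instances satisfying Assumptions~\ref{a1} and~\ref{a2}, and let
$\cF_\tau$ be the subclass that also satisfies Assumption~\ref{a3}. Then $\cF_d=\cF$.

Assumption~\ref{a3} restricts only the signed sum of the eigenvalues. The Hessians may have
full rank, and their eigenvectors may vary with $x$ and $i$. For example, let a dose
$\la x,Z\ra$ be assigned to a patient with features $Z$, where $\E\|Z\|^2\le1$. Let
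$f^i(x)=\E\,\phi^i(\la x,Z\ra,Z)$, where the first two derivatives of $\phi^i$ in the dose are
at most $1$ in absolute value. Then Assumptions~\ref{a1} and~\ref{a3} hold with $\tau=1$ in
every dimension.

\paragraph{Oracle information.}
A measurement at $x$ returns $f^i(x)+\xi^i$ for $i=0,\dots,m$. Given the past and $x$, each
$\xi^i$ satisfies $\E e^{\theta\xi^i}\le e^{\theta^2\sigma^2/2}$ for all $\theta\in\R$, with
$\sigma$ known. The case $\sigma=0$ is the exact oracle. In the analysis we let the oracle
answer outside $D$ too. This is harmless, since such a run already counts as unsafe.

\paragraph{Safety criteria.}
Let $\mathcal G$ be a class of instances. An algorithm is \emph{$\delta$-safe on $\mathcal G$}
if, on each instance of $\mathcal G$, with probability at least $1-\delta$ all its
measurements are feasible.

A measurement is \emph{certified} if its point is feasible for every instance of $\mathcal G$
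that agrees with the true one at all previously measured points. An algorithm is
\emph{$\delta$-certified on $\mathcal G$} if, on each instance of $\mathcal G$, with
probability at least $1-\delta$ all its measurements are certified. This covers any rule that
deduces feasibility from the definition of the class and from valid confidence intervals at
the measured points, such as the Lipschitz ball of \citet{ukk}. An algorithm that is
$\delta$-certified on $\cF$ is $\delta$-safe on $\cF$ and $\delta$-certified on $\cF_\tau$.

\paragraph{Optimality criterion.}
An \emph{$\eta$-Fritz John ($\eta$-FJ) pair} consists of $x\in D$ and a probability vector
$w=(w_0,\dots,w_m)$ such that
\[
\Big\|\sum_{i=0}^m w_i\nabla f^i(x)\Big\|\le\eta,
\qquad w_i=0\ \text{ for every } i\ge1 \text{ with } f^i(x)<-\eta .
\]
An algorithm \emph{solves} an instance if it returns an $\eta$-FJ pair whose $x$ is one of the
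measured points. Thus the final decision is held to the same safety standard as the trials.
An unscaled \emph{$\varepsilon$-KKT pair} consists of $x\in D$ and $\lambda\ge0$ with
$\|\nabla f^0(x)+\sum_i\lambda^i\nabla f^i(x)\|\le\varepsilon$ and
$\lambda^i(-f^i(x))\le\varepsilon$ for all $i\ge1$.

\section{PRELIMINARIES}

\subsection{Gaussian inequalities}
We use four classical facts. See \citet{blm} for (G1) and (G2), \citet{janson} for (G3), and
\citet{gordon} for (G4). Below, $u>0$ is arbitrary.
\begin{itemize}
\item[(G1)] If $\varphi$ is $b$-Lipschitz, then
$\Prob\{\varphi(g)-\E\varphi(g)>b\sqrt{2u}\}\le e^{-u}$ and
$\Var\varphi(g)\le\E\|\nabla\varphi(g)\|^2$.
\item[(G2)] If $\Prob\{g\in A\}\ge1/2$, then $\Prob\{\dist(g,A)>\sqrt{2u}\}\le e^{-u}$.
\item[(G3)] If $g'$ is an independent copy of $g$ and $\rho\in[0,1]$, then
$\Var\big(\E[\varphi(\rho g+\sqrt{1-\rho^2}g')\mid g]\big)\le\rho^2\Var\varphi(g)$ for every
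square integrable $\varphi$.
\item[(G4)] If $G$ is a $d\times k$ standard Gaussian matrix, then
$\E\|G\|\le\sqrt d+\sqrt k$. For every non-empty compact set $S$ of unit vectors,
$\E\min_{z\in S}\|G^\top z\|\ge\sqrt{k-1}-\E\max_{z\in S}\la z,g\ra$.
\end{itemize}

\paragraph{Idea of the algorithm.}
The vector $sg$ has length about $s\sqrt d$. Under the trace bound, each $f^i$ nevertheless
responds to it as to a short step: the change is of order $s$ and is almost linear in $g$. We
use such vectors both as probes and as steps. A step is a data-dependent combination of $k$
probe directions. To cover all possible combinations we need a Taylor bound with exponential
tails.

\subsection{Zero-th order gradient estimation with long probes}
In the next two lemmas, $f$ is $1$-Lipschitz and $1$-smooth, and $|\tr\nabla^2f|\le\tau$
almost everywhere, with $\tau\ge1$.

\begin{lemma}\label{lem:heat}
For all $t>0$ and all $x$,
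\[
|P_tf(x)-f(x)|\le\tau t/2,\qquad \|\nabla P_tf(x)-\nabla f(x)\|\le\sqrt{2\tau t}.
\]
\end{lemma}

Together with (G1), the first bound shows that a long random move is safe: for all $s,u>0$,
\begin{equation}\label{eq:safe}
\Prob\big\{f(x+sg)>f(x)+\tau s^2/2+s\sqrt{2u}\big\}\le e^{-u}.
\end{equation}

\begin{lemma}\label{lem:taylor}
Fix $x$ and $s\in(0,1]$. Let $J(s)=6\ln(e/s)$ and
$\mathcal R(g)=f(x+sg)-f(x)-s\la\nabla f(x),g\ra$. Then $|\E\mathcal R|\le\tau s^2/2$. For
every $u\ge1$, with probability at least $1-e^{-u}$,
\[
|\mathcal R(g)-\E\mathcal R|\le s^2\big(5J(s)\sqrt{\tau u}+u\big).
\]
\end{lemma}

Appendix A proves both lemmas. The next one shows that a few directions suffice to detect
that a point is not stationary. Its proof is in Appendix B.

\begin{lemma}\label{lem:sketch}
Let $a_0,\dots,a_m$ lie in the unit ball of $\R^d$. Let $\eta\le1$, $\ell\ge\ln(m+2)$ and
$k\ge40\ell\min\{m,d,\eta^{-2}\}$. Let $H=G/\sqrt k$, with $G$ as in (G4). With probability at
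least $1-e^{-\ell}$, every $z\in\conv\{a_0,\dots,a_m\}$ with $\|z\|\ge\eta$ satisfies
$\|H^\top z\|\ge\eta/2$.
\end{lemma}

\section{ALGORITHM}

The algorithm has three modes: \emph{direct}, \emph{robust} and \emph{certified}. They differ
in how the algorithm reaches a new point.

\subsection{Parameters and subroutines}
Fix $0<\eta\le\beta$ and $\delta\in(0,1)$. Let $\bar d=1$ in direct mode and $\bar d=d$ in the
other two. For a sufficiently large absolute constant $C_0$, set
\begin{gather*}
Q=\frac{e\,m\tau\Gamma\bar d}{\eta\delta},\qquad \ell=C_0\ln Q,\qquad
\kappa=\tau+\min\{m,d,\eta^{-2}\},\qquad k_0=\lceil40\ell\kappa\rceil,\\
\gamma=\frac{\eta}{\ell^2},\qquad \nu_0=\frac{\eta}{\ell^2\sqrt\tau},\qquad
T=\Big\lfloor\frac{16\Gamma}{\gamma\eta}\Big\rfloor+1 .
\end{gather*}
From now on $\tilde O$ hides a fixed power of $\ell$, so in direct mode it hides no dependence
on $d$. A number of directions $k$ and a probe scale $\nu$ are \emph{admissible} if
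$k_0\le k\le k_0\bar d$ and $0<\nu\le\nu_0$. Direct mode uses $k=k_0$ and $\nu=\nu_0$. The
other two modes also use
\[
K_1=\lceil24\nu\sqrt{d\ell}/\eta\rceil,\qquad K_2=\lceil\sqrt{d/k}\,\rceil+2 .
\]

To \emph{estimate at $x$ with tolerance $\varepsilon$} means to average
$n(\varepsilon)=1+\lfloor2\ell\sigma^2/\varepsilon^2\rfloor$ new measurements at $x$. By the
sub-Gaussian tail bound, each average $\hat f^i(x)$ differs from $f^i(x)$ by more than
$\varepsilon$ with conditional probability at most $2e^{-\ell}$.

The subroutine $\textsc{Walk}(x,h,K)$ aborts the run if $\|h\|>K\eta/8$. Otherwise, for
$j=0,\dots,K$ in turn, it estimates at $x+jh/K$ with tolerance $\eta/8$. It aborts the run as
soon as the estimate of some constraint exceeds $-\eta/4$.

\subsection{Safe feasible directions in a random subspace}

\begin{algorithm}[H]
\caption{Safe subspace method of feasible directions}\label{alg}
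\begin{algorithmic}[1]
\For{$t=0,\dots,T-1$}
\State Draw independent standard Gaussian vectors $g_1,\dots,g_k$ and set
$H=[g_1,\dots,g_k]/\sqrt k$.
\State In robust mode, call $\textsc{Walk}(x_t,\nu g_1,K_1)$.
\State In certified mode, call $\textsc{Walk}(x_t,\pm\nu g_j,K_1)$ for every $j$ and both signs.
\State Estimate at $x_t$ and at all probes $x_t\pm\nu g_j$ with tolerance $\nu\eta/32$.
\State For $i=0,\dots,m$, set
$y^i=\frac1{\sqrt k}\Big(\frac{\hat f^i(x_t+\nu g_j)-\hat f^i(x_t-\nu g_j)}{2\nu}\Big)_{j=1}^k$.
\State Set $I=\{0\}\cup\{i\ge1:\hat f^i(x_t)\ge-7\eta/8\}$.
\State Find a probability vector $w$ supported on $I$ that minimizes the norm of
$v=\sum_iw_iy^i$.
\If{$\|v\|\le\eta/4$} \Return $(x_t,w)$.
\EndIf
\State Obtain $c$ by rounding each entry of $v/\|v\|$ toward zero to a multiple of
$\eta/(32\sqrt k)$.
\State In robust and certified mode, call $\textsc{Walk}(x_t,-\gamma Hc,K_2)$.
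\State Set $x_{t+1}=x_t-\gamma Hc$.
\EndFor
\end{algorithmic}
\end{algorithm}

On every run, the number of measurements is at most
\begin{equation}\label{eq:count}
T\big[(2k+1)\,n(\nu\eta/32)+W\,n(\eta/8)\big],\qquad
W=\begin{cases}0&\text{direct},\\ K_1+K_2+2&\text{robust},\\
2k(K_1+1)+K_2+1&\text{certified}.\end{cases}
\end{equation}

\section{SAFETY AND CONVERGENCE}

The numbers $m,\tau,T,k,1/\gamma,1/\nu_0$, and $K_1,K_2$ when they are used, are bounded by a
fixed power of $\ell Q$. Call an event \emph{negligible} if its probability, given the earlier
iterations, is at most $e^{-\ell}$ times a fixed power of $\ell Q$. For $C_0$ large, the union
over the whole run of the negligible events named in our proofs has probability at most
$1/Q\le\delta$. For $C_0$ large we also have
\begin{equation}\label{eq:ell}
\ell\ge192^2,\qquad \max\big\{J(\nu_0),\ J(\gamma/\sqrt k),\ \ln(65\sqrt k/\eta),\
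\ln(m+2)\big\}\le\ell .
\end{equation}

\subsection{Safety without the trace bound}

\begin{lemma}\label{lem:safety}
For admissible $k$ and $\nu$, robust mode is $\delta$-safe on $\cF$ and certified mode is
$\delta$-certified on $\cF$. If $\sigma=0$, certified mode is $0$-certified on $\cF$.
\end{lemma}

\begin{proof}
Outside negligible events, and always if $\sigma=0$, every estimate is within its tolerance. A
point that passes the test in \textsc{Walk} then has $f^i\le-\eta/8$ for all $i\ge1$. The next
point of the walk is within distance $\eta/8$ of it, so Lipschitz continuity certifies that
point. Each walk starts at $x_0$ or at the end of an earlier walk. In certified mode, every
other measurement repeats a point that has passed the test. This proves the claims for
certified mode.

In robust mode it remains to check the probes. By (G1), outside a negligible event all $2k$
values $f^i(x_t\pm\nu g_j)$ are within $\nu\sqrt{2\ell}\le\eta/16$ of $P_{\nu^2}f^i(x_t)$, for
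each $i$. The probes are measured only if $x_t+\nu g_1$ has passed the test. In that case
$f^i(x_t+\nu g_1)\le-\eta/8$, so all $2k$ values are at most $0$.
\end{proof}

\subsection{Dimension-free convergence}

\begin{lemma}\label{lem:step}
Consider an instance of $\cF_\tau$, any mode, and admissible $k$ and $\nu$. Suppose that
$f^i(x_t)\le-\eta/2$ for all $i\ge1$. Outside a negligible event, iteration $t$ does not abort,
measures only feasible points, and either returns an $\eta$-FJ pair or produces $x_{t+1}$ with
\[
f^0(x_{t+1})\le f^0(x_t)-\gamma\eta/16,\qquad f^i(x_{t+1})\le-\eta/2\quad(i\ge1).
\]
\end{lemma}

The proof is in Appendix C.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{a1}--\ref{a3} hold and let $0<\eta\le\beta$. In each mode, with admissible
$k$ and $\nu$, Algorithm~\ref{alg} measures only feasible points and returns an $\eta$-FJ pair
with probability at least $1-\delta$. In direct mode the number of measurements is
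\begin{equation}\label{eq:main}
\tilde O\left(\frac{\Gamma\,\big(\tau+\min\{m,d,\eta^{-2}\}\big)}{\eta^2}
\Big(1+\frac{\tau\sigma^2}{\eta^4}\Big)\right),
\end{equation}
where $\tilde O$ hides only a fixed power of $\ln(em\tau\Gamma/(\eta\delta))$.
\end{theorem}

\begin{proof}
The hypothesis of Lemma~\ref{lem:step} holds at $x_0$, and the lemma preserves it. If none of
the $T$ iterations returned, then $x_T\in D$ and $f^0(x_0)-f^0(x_T)\ge T\gamma\eta/16>\Gamma$.
This contradicts Assumption~\ref{a2}. The bound \eqref{eq:main} is \eqref{eq:count} with
$k=k_0$ and $\nu=\nu_0$.
\end{proof}

\begin{corollary}\label{cor:kkt}
Let Assumptions~\ref{a1}--\ref{a3} hold. Suppose there are known $F,\alpha\in(0,1]$ such that,
at every $x\in D$, each convex combination of the gradients $\nabla f^i(x)$ with $i\ge1$ and
$f^i(x)\ge-\alpha$ has norm at least $F$. Let $0<\varepsilon\le\min\{\alpha,\beta\}$ and run
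direct mode with $\eta=F\varepsilon/4$. With probability at least $1-\delta$, all measurements
are feasible and $\lambda^i=w_i/w_0$ gives an unscaled $\varepsilon$-KKT pair. The number of
measurements is \eqref{eq:main}.
\end{corollary}

\begin{proof}
An $\eta$-FJ pair satisfies $(1-w_0)F-w_0\le\eta\le F/2$, so $w_0\ge F/4$. After division by
$w_0$, both KKT residuals are at most $4\eta/F=\varepsilon$.
\end{proof}

The hypothesis is the extended Mangasarian--Fromovitz condition of \citet{uakk}. For $m=1$ it
is a lower bound on the gradient near the boundary, as in Corollary~1 of \citet{ukk}. With
$\tau=d$ and fixed $F,\Gamma,\sigma$, the count is $\tilde O(d^2/\varepsilon^6)$. For $\tau=d$,
certified mode with $k=k_0$ and $\nu=\nu_0$ has the same count, because then $K_1,K_2\le3$.

\subsection{The price of stronger guarantees}

The lower bounds need only linear instances. Take $x_0=0$ and, for $a\in\R^d$, let
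\begin{equation}\label{eq:lp}
f^0(x)=-\la a,x\ra,\qquad f^1(x)=\la a,x\ra-1,\qquad f^i\equiv-1\quad(i\ge2).
\end{equation}
For $\|a\|\le1$ this instance belongs to every class $\cF_\tau$.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,d_0>0$ with the following property. Let $d\ge d_0$,
$\eta\le1/8$ and $\sigma\in[0,1]$, and let all noise variables be independent
$\mathcal N(0,\sigma^2)$. Suppose that a randomized algorithm makes at most $N$ measurements
and solves each instance \eqref{eq:lp} with $1/6\le\|a\|\le1/4$ with probability at least
$3/4$.
\begin{itemize}
\item[(a)] If it is $\frac14$-safe on $\cF$, then $N\ge c_0\max\{d^{1/3},(\sigma d)^{2/5}\}$.
\item[(b)] If it is $\frac14$-certified on $\cF_\tau$, or $d^{-2d}$-safe on $\cF_\tau$, then
$N\ge c_0\,d^{1/3}(1+\sigma^2d)^{1/9}$.
\end{itemize}
\end{theorem}

Appendices D and E give the proof. In both cases a hidden wall confines the algorithm to
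distance $O(N)$ from $x_0$. To make progress within that distance, it must learn about $d/N^2$
coordinates of $a$. In case (b) each measurement also lies within a constant distance of the
convex hull of the earlier ones. Such a sequence can be long in only a few directions, which
limits what it learns under noise.

Let $N_{\rm safe}$, $N_{\rm rob}$ and $N_{\rm cert}$ be the least numbers of measurements with
which an algorithm can solve every instance of $\cF_\tau$ with probability $1-\delta$, under all
noise allowed by the oracle model. For $N_{\rm safe}$ the algorithm must be $\delta$-safe on
$\cF_\tau$, for $N_{\rm rob}$ it must be $\delta$-safe on $\cF$, and for $N_{\rm cert}$ it must
be $\delta$-certified on $\cF_\tau$.

\begin{theorem}\label{thm:tight}
Fix $m,\tau,\beta,\Gamma$, $0<\eta\le\min\{\beta,1/8\}$ and $0<\delta\le1/4$. As $d\to\infty$,
uniformly in $\sigma\in[0,1]$,
\[
N_{\rm safe}=\Theta(1),\qquad
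N_{\rm rob}=\tilde\Theta\big(d^{1/3}+(\sigma d)^{2/5}\big),\qquad
N_{\rm cert}=\tilde\Theta\big(d^{1/3}(1+\sigma^2d)^{1/9}\big),
\]
where $\tilde\Theta$ hides powers of $\ln d$. The last estimate is unchanged if certification
is required on all of $\cF$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:upper} gives the first estimate, and Theorem~\ref{thm:lower} gives the other
two lower bounds. By Lemma~\ref{lem:safety} and Theorem~\ref{thm:upper}, it remains to choose
admissible $k$ and $\nu$ in \eqref{eq:count}.

In robust mode the count is $\tilde O(k+k\sigma^2/\nu^2+\nu\sqrt d+\sqrt{d/k})$. The choice
$\nu=\nu_0/\sqrt k$ turns it into $\tilde O(k+\sigma^2k^2+\sqrt{d/k})$. Take
$k=k_0\lceil\min\{d^{1/3},(d/\sigma^4)^{1/5}\}\rceil$, omitting the second entry if $\sigma=0$.
Each term is then $\tilde O(d^{1/3}+(\sigma d)^{2/5})$.

In certified mode the count is $\tilde O\big(k(1+\sigma^2/\nu^2+\nu\sqrt d)+\sqrt{d/k}\big)$.
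Let $B=(1+\sigma^2d)^{1/3}$, which is at most $\sqrt d$ for $d\ge4$. The choice
$\nu=\nu_0B/\sqrt d$ gives $\tilde O(kB+\sqrt{d/k})$. With
$k=k_0\lceil(d/B^2)^{1/3}\rceil$ this is $\tilde O((dB)^{1/3})$.
\end{proof}

\begin{corollary}\label{cor:delta}
Let $\sigma=0$ and fix $m,\tau,\beta,\Gamma,\eta$ as in Theorem~\ref{thm:tight}. Consider
algorithms that are $\delta$-safe on $\cF_\tau$ and solve each of its instances with
probability at least $3/4$. For $0<\delta\le e^{-3}$ they need
\[
\Omega\Big(\min\Big\{d,\ \frac{\ln(1/\delta)}{\ln\ln(1/\delta)}\Big\}^{1/3}\Big)
\]
measurements. For $\delta=0$ the optimal number is $\tilde\Theta(d^{1/3})$.
\end{corollary}

\begin{proof}
An instance in dimension $d'\le d$ is also an instance in dimension $d$ that ignores the last
coordinates. So the algorithm yields one with the same guarantees on $\cF_1$ in dimension $d'$.
Let $\Lambda=\ln(1/\delta)$ and $d'=\min\{d,\lfloor\Lambda/(2\ln\Lambda)\rfloor\}$. If $d'<d_0$
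the claim is trivial. Otherwise $\delta\le(d')^{-2d'}$, and Theorem~\ref{thm:lower}(b) applies.
For $\delta=0$ take $d'=d$. Certified mode with confidence parameter $1/4$ gives the matching
upper bound, by Lemma~\ref{lem:safety} and the proof of Theorem~\ref{thm:tight}.
\end{proof}

\paragraph{Discussion.}
Our assumptions are imposed on all of $\R^d$, whereas \citet{ukk} and \citet{uakk} impose
regularity only on $D$. Unlike their methods, Algorithm~\ref{alg} solves a small quadratic
program in each iteration. Direct mode relies on the value of $\tau$ for its safety. In the
other two modes, a wrong $\tau$ can spoil only the convergence guarantee.

Without a constraint qualification, an $\eta$-FJ pair can have $w_0=0$, and we do not claim the
rate \eqref{eq:main} for scaled KKT pairs. Those remain dimension-free at a higher power of
$1/\eta$. Indeed, from an $\eta^2$-FJ pair set $\lambda^i=w_i/\max\{w_0,\eta\}$. Then
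$\lambda^i(-f^i(x))\le\eta$, and the gradient of the Lagrangian has norm at most
$2\eta/\max\{w_0,\eta\}\le2\eta(1+\|\lambda\|_1)$.

Theorem~\ref{thm:tight} is tight in $d$ and $\sigma$. We do not prove that the dependence on
$\eta$, $\tau$ or $m$ is optimal.

\section{CONCLUSION}

For globally Lipschitz and smooth functions with a known bound on the Hessian trace, safe
learning from noisy values needs a number of measurements that does not grow with the
dimension. Achieving this requires measurements that the data do not certify. If each
measurement must be certified, the optimal cost at fixed accuracy is $d^{4/9}$ up to
logarithms. If safety must hold with high probability without the trace bound, it is $d^{2/5}$.

\begin{thebibliography}{99}\small

\bibitem[arXiv:2612.06907(2026)]{tracenorm}
Revisiting the dimension dependence of zeroth-order optimization under Hessian trace-norm
conditions (2026). arXiv:2612.06907.

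\bibitem[Balcan et~al.(2006)]{bbv}
Balcan, M.-F., Blum, A., and Vempala, S. (2006). Kernels as features: On kernels, margins, and
low-dimensional mappings. \emph{Machine Learning}, 65.

\bibitem[Boucheron et~al.(2013)]{blm}
Boucheron, S., Lugosi, G., and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford
University Press.

\bibitem[Fiedler et~al.(2024)]{fiedler}
Fiedler, C., Menn, J., Kreisk\"other, L., and Trimpe, S. (2024). On safety in safe Bayesian
optimization. \emph{Transactions on Machine Learning Research}.

\bibitem[Gordon(1988)]{gordon}
Gordon, Y. (1988). On Milman's inequality and random subspaces which escape through a mesh in
$\R^n$. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Mathematics 1317.

\bibitem[Guo et~al.(2023)]{guo}
Guo, B., Jiang, Y., Ferrari-Trecate, G., and Kamgarpour, M. (2023). Safe zeroth-order
optimization using quadratic local approximations. arXiv:2303.16659.

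\bibitem[Janson(1997)]{janson}
Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.

\bibitem[Kirschner et~al.(2019)]{linebo}
Kirschner, J., Mutn\'y, M., Hiller, N., Ischebeck, R., and Krause, A. (2019). Adaptive and safe
Bayesian optimization in high dimensions via one-dimensional subspaces. In \emph{ICML}.

\bibitem[Malladi et~al.(2023)]{malladi}
Malladi, S., Gao, T., Nichani, E., Damian, A., Lee, J.~D., Chen, D., and Arora, S. (2023).
Fine-tuning language models with just forward passes. In \emph{NeurIPS}.

\bibitem[Nesterov and Spokoiny(2017)]{ns}
Nesterov, Y. and Spokoiny, V. (2017). Random gradient-free minimization of convex functions.
\emph{Foundations of Computational Mathematics}, 17.

\bibitem[Nozawa et~al.(2023)]{nozawa}
Nozawa, R., Poirion, P.-L., and Takeda, A. (2023). Randomized subspace gradient method for
constrained optimization. arXiv:2307.03335.

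\bibitem[Peng et~al.(2026)]{peng}
Peng, Y., Tang, Z., and Jia, W. (2026). Lower bounds for smooth nonconvex zeroth-order
optimization: The price of determinism under low curvature trace. arXiv:2610.27550.

\bibitem[Sui et~al.(2015)]{sui}
Sui, Y., Gotovos, A., Burdick, J., and Krause, A. (2015). Safe exploration for optimization
with Gaussian processes. In \emph{ICML}.

\bibitem[Topkis and Veinott(1967)]{topkis}
Topkis, D.~M. and Veinott, A.~F. (1967). On the convergence of some feasible direction
algorithms for nonlinear programming. \emph{SIAM Journal on Control}, 5(2).

\bibitem[Usmanova et~al.(2024)]{uakk}
Usmanova, I., As, Y., Kamgarpour, M., and Krause, A. (2024). Log barriers for safe black-box
optimization with application to safe reinforcement learning. \emph{Journal of Machine Learning
Research}, 25. arXiv:2207.10415.

\bibitem[Usmanova et~al.(2019)]{ukk}
Usmanova, I., Krause, A., and Kamgarpour, M. (2019). Log barriers for safe non-convex black-box
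optimization. arXiv:1912.09478.

\bibitem[Usmanova and Levy(2025)]{ul}
Usmanova, I. and Levy, K.~Y. (2025). Safe primal-dual optimization with a single smooth
constraint. arXiv:2505.09349.

\bibitem[Yue et~al.(2023)]{yue}
Yue, P., Yang, L., Fang, C., and Lin, Z. (2023). Zeroth-order optimization with weak dimension
dependency. arXiv:2307.05753.

\bibitem[Zhang and Zardini(2026)]{zhang}
Zhang, R. and Zardini, G. (2026). Random-subspace sequential quadratic programming for
constrained zeroth-order optimization. arXiv:2604.02202.

\bibitem[Zoutendijk(1960)]{zoutendijk}
Zoutendijk, G. (1960). \emph{Methods of Feasible Directions}. Elsevier.

\end{thebibliography}

\section*{Appendix A. Proofs of Lemmas~\ref{lem:heat} and~\ref{lem:taylor}}

Write $r_t=f-P_tf$.

\begin{proof}[Proof of Lemma~\ref{lem:heat}]
Since $\nabla f$ is Lipschitz, the almost everywhere Hessian of $f$ is its weak Hessian. The
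heat equation gives $\partial_tP_tf=\frac12P_t(\tr\nabla^2f)$, and hence
$|r_t|\le A:=\tau t/2$.

The function $r_t$ is $2$-smooth. For a unit vector $z$ and $h>0$, it follows that
\[
2A\ge r_t(x+hz)-r_t(x-hz)\ge2h\la\nabla r_t(x),z\ra-2h^2 .
\]
Taking $h=\sqrt A$ gives $\|\nabla r_t(x)\|\le2\sqrt A=\sqrt{2\tau t}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:taylor}]
We have $\E\mathcal R=-r_{s^2}(x)$, so the first claim follows from Lemma~\ref{lem:heat}. The
main step is the bound
\begin{equation}\label{eq:stable}
\big(\E\|\nabla f(x+sg)-\nabla f(x)\|^2\big)^{1/2}\le J(s)\,s\sqrt\tau .
\end{equation}
For a vector field $V$, define the seminorm
$\operatorname{sd}(V)=(\E\|V(x+sg)-\E V(x+sg)\|^2)^{1/2}$. Apply (G3) to each coordinate of
$\varphi(z)=V(x+\sqrt{s^2+t}\,z)$, with $\rho^2=s^2/(s^2+t)$, and sum over the coordinates. This
gives
\begin{equation}\label{eq:sd}
\operatorname{sd}(P_tV)\le\frac{s}{\sqrt t}\,\sup\|V\| .
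\end{equation}

Let $t_j=2^js^2$ and $n=\lceil\log_2s^{-2}\rceil$, so that $t_n\ge1$. Since
$P_{t_j}r_{t_j}=P_{t_j}f-P_{t_{j+1}}f$, we have
\[
\nabla f=\nabla r_{t_0}+\sum_{j=0}^{n-1}P_{t_j}\nabla r_{t_j}+P_{t_n}\nabla f .
\]
By Lemma~\ref{lem:heat} and \eqref{eq:sd}, each of the first $n+1$ terms has
$\operatorname{sd}$ at most $s\sqrt{2\tau}$. The last term has $\operatorname{sd}$ at most $s$,
because $\|\nabla f\|\le1$. By Lemma~\ref{lem:heat} again,
$\|\E\nabla f(x+sg)-\nabla f(x)\|\le s\sqrt{2\tau}$. The left side of \eqref{eq:stable} is
therefore at most $(n+3)s\sqrt{2\tau}$. Since $\sqrt2(n+3)\le6\ln(e/s)$, this proves
\eqref{eq:stable}.

Put $b=J(s)s^2\sqrt\tau$. We have $\nabla\mathcal R(g)=s(\nabla f(x+sg)-\nabla f(x))$, so
\eqref{eq:stable} and (G1) give $\Var\mathcal R\le\E\|\nabla\mathcal R\|^2\le b^2$. By Markov's
inequality, the closed set
\[
\{z:\ |\mathcal R(z)-\E\mathcal R|\le2b,\ \ \|\nabla\mathcal R(z)\|\le2b\}
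\]
has Gaussian measure at least $1/2$. By (G2), with probability at least $1-e^{-u}$ the vector
$g$ is within $\sqrt{2u}$ of a point of this set. The function $\mathcal R$ is $s^2$-smooth.
Expanding around that point gives
\[
|\mathcal R(g)-\E\mathcal R|\le2b+2b\sqrt{2u}+s^2u\le5b\sqrt u+s^2u. \qedhere
\]
\end{proof}

\section*{Appendix B. Proof of Lemma~\ref{lem:sketch}}

\begin{proof}
Let $S=\{z/\|z\|:z\in\conv\{a_0,\dots,a_m\},\ \|z\|\ge\eta\}$. We may assume that $S$ is not
empty. It lies in a subspace of dimension at most $\min\{m+1,d\}$, so
$\E\max_{z\in S}\la z,g\ra\le\sqrt{\min\{m+1,d\}}$. Also,
\[
\E\max_{z\in S}\la z,g\ra\le\eta^{-1}\,\E\max\{0,\la a_0,g\ra,\dots,\la a_m,g\ra\}
\le\eta^{-1}\sqrt{2\ln(m+2)} .
\]
With $q=\min\{m,d,\eta^{-2}\}\ge1$, the smaller of these bounds is at most $\sqrt{2\ell q}$.

The map $G\mapsto\min_{z\in S}\|G^\top z\|$ is $1$-Lipschitz in the Frobenius norm. By (G4) and
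(G1), with probability at least $1-e^{-\ell}$ its value is at least
$\sqrt{k-1}-2\sqrt{2\ell q}$. This is at least $\sqrt k/2$ when $k\ge40\ell q$.
\end{proof}

\section*{Appendix C. Proof of Lemma~\ref{lem:step}}

\begin{proof}
Condition on the earlier iterations, and write $x=x_t$ and $a_i=\nabla f^i(x)$. Let
$\mathcal C$ be the set of non-zero vectors of norm at most $1$ in
$\frac{\eta}{32\sqrt k}\mathbb Z^k$. It contains every possible value of $c$, and
$|\mathcal C|\le(65\sqrt k/\eta)^k\le e^{k\ell}$ by \eqref{eq:ell}. For each fixed
$c\in\mathcal C$, the vector $-\gamma Hc$ has the law of $sg$ with
$s=\gamma\|c\|/\sqrt k\le\gamma/\sqrt k$. We also use that $sJ(s)$ is increasing on $(0,1]$.

\emph{Good events.} The following four statements hold outside a negligible event.

(i) Every estimate is within its tolerance, $\|H^\top a_i\|\le2$ for all $i$, and the
conclusion of Lemma~\ref{lem:sketch} holds. The bound on $\|H^\top a_i\|$ follows from (G1),
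since $k\ge2\ell$.

(ii) $\|y^i-H^\top a_i\|\le\eta/16$ for all $i$. To see this, apply Lemma~\ref{lem:taylor} to
$f^i$ and to each of $\pm g_j$, with $s=\nu$ and $u=\ell$. The mean $\E\mathcal R$ cancels in the
central difference, so
\[
\Big|\frac{f^i(x+\nu g_j)-f^i(x-\nu g_j)}{2\nu}-\la a_i,g_j\ra\Big|
\le\nu\big(5J(\nu)\sqrt{\tau\ell}+\ell\big)\le6\nu_0\ell^{3/2}\sqrt\tau\le\frac{\eta}{32}.
\]
The noise adds at most $\eta/32$. Hence each of the $k$ entries of $y^i-H^\top a_i$ is at most
$\eta/(16\sqrt k)$ in absolute value.

(iii) For all $i$ and all $c\in\mathcal C$,
\[
f^i(x-\gamma Hc)\le f^i(x)-\gamma\la H^\top a_i,c\ra+\gamma\eta/16 .
\]
Here we apply Lemma~\ref{lem:taylor} with $u=2k\ell$, which allows a union bound over
$\mathcal C$. Since $\tau\le k$, the remainder is at most
\[
\frac{\gamma^2}{k}\Big(\frac\tau2+5\ell\sqrt{2\tau k\ell}+2k\ell\Big)\le10\ell^{3/2}\gamma^2
\le\frac{\gamma\eta}{16}.
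\]

(iv) Every probe, and every point of a walk that this iteration can call, satisfies
$f^i\le f^i(x)+\eta/8$ for all $i\ge1$. Moreover, no walk aborts because of its length. For the
probes and the walks to them, use \eqref{eq:safe} with $s\le\nu_0$ and $u=\ell$. The increase is
at most $\tau\nu_0^2/2+\nu_0\sqrt{2\ell}\le\eta/8$. For the points $x-(j/K_2)\gamma Hc$, use
\eqref{eq:safe} with $s\le\gamma/\sqrt k$ and $u=2k\ell$, and take a union bound over $j$ and
$c\in\mathcal C$. The increase is at most $\gamma^2/2+2\gamma\sqrt\ell\le\eta/8$. Finally, (G1)
and (G4) give $\|g_j\|\le3\sqrt{d\ell}$ and $\|H\|\le\sqrt{d/k}+2$. Hence
$\|\nu g_j\|\le K_1\eta/8$ and $\|\gamma Hc\|\le K_2\eta/8$.

\emph{Feasibility.} By (iv), all constraints are at most $-3\eta/8$ at every measured point. So
these points are feasible. By (i), they pass the test in \textsc{Walk}.

\emph{Termination.} By (i), a constraint in $I$ has $f^i(x)\ge-\eta$, and a constraint outside
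$I$ has $f^i(x)\le-3\eta/4$. Suppose that $\|v\|\le\eta/4$, and let $z=\sum_iw_ia_i$. By (ii),
$\|H^\top z\|\le\eta/4+\eta/16<\eta/2$. Lemma~\ref{lem:sketch} then forces $\|z\|<\eta$. Thus
$(x,w)$ is an $\eta$-FJ pair.

\emph{Progress.} Suppose that $\|v\|>\eta/4$. Since $v$ has the least norm in
$\conv\{y^i:i\in I\}$, we have $\la y^i,v/\|v\|\ra\ge\|v\|$ for all $i\in I$. The rounding
error satisfies $\|c-v/\|v\|\|\le\eta/32$. By (i) and (ii),
\[
\la H^\top a_i,c\ra\ge\frac\eta4-\frac\eta{16}-\frac{2\eta}{32}=\frac\eta8\qquad(i\in I).
\]
By (iii), each $f^i$ with $i\in I$, including $f^0$, decreases by at least $\gamma\eta/16$. By
(i) and (iii), each constraint outside $I$ increases by at most $3\gamma\le\eta/4$, so it stays
at most $-\eta/2$.
\end{proof}

\section*{Appendix D. What a confined algorithm can learn}

Let $a\sim\mathcal N(0,\omega I)$ with $\omega=1/(25d)$. Consider the instance \eqref{eq:lp}
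with independent $\mathcal N(0,\sigma^2)$ noise. For a finite sequence of points
$z_1,z_2,\dots$, let $\mu_1\ge\mu_2\ge\dots$ be the non-zero eigenvalues of
$\sum_tz_tz_t^\top$, and define
\[
\Phi=\sum_j\frac{2\omega\mu_j}{\sigma^2+2\omega\mu_j}.
\]
This is the effective number of coordinates of $a$ that measurements at these points reveal.

\begin{lemma}\label{lem:info}
Suppose that an adaptive procedure measures at most $N$ points $z_t$, and that on every run
$\|z_t\|\le R$ and $\Phi\le\bar\Phi$. Then
\[
\Prob\big\{\max_t|\la a,z_t\ra|>1/2\big\}\le R^2\bar\Phi/d+2Ne^{-d/(2R^2)} .
\]
\end{lemma}

\begin{proof}
Each measurement gives two independent noisy copies of $\la a,z_t\ra$. Each point, and the
decision to stop, depends only on earlier answers and on randomness independent of $a$.
Therefore, given the whole transcript, $a\sim\mathcal N(\hat a,\Sigma)$ for some $\hat a$, with
\[
\Sigma=\Big(\omega^{-1}I+2\sigma^{-2}\sum_tz_tz_t^\top\Big)^{-1}.
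\]
If $\sigma=0$, then $\Sigma$ is instead $\omega$ times the projection onto the orthogonal
complement of the $z_t$. In both cases $\Sigma\preceq\omega I$ and
$\tr\Sigma=\omega(d-\Phi)$. Hence
\[
\E\|\hat a\|^2=\E\|a\|^2-\E\tr\Sigma\le\omega\bar\Phi .
\]
By Markov's inequality,
$\Prob\{R\|\hat a\|>1/4\}\le16R^2\omega\bar\Phi\le R^2\bar\Phi/d$.

Given the transcript, each $\la a-\hat a,z_t\ra$ is a centred Gaussian variable of variance at
most $\omega R^2$. It exceeds $1/4$ in absolute value with probability at most
$2e^{-1/(32\omega R^2)}\le2e^{-d/(2R^2)}$. A union bound over $t$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:rank}
Consider a sequence of at most $N$ points of norm at most $R$.
\begin{itemize}
\item[(a)] We have $\Phi\le N$. If $\sigma>0$, then also $\Phi\le NR^2/(d\sigma^2)$.
\item[(b)] If $\dist(z_t,\conv\{0,z_1,\dots,z_{t-1}\})\le10$ for all $t$, then
$\Phi\le510N(1+\sigma^2d)^{-1/3}$.
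\end{itemize}
\end{lemma}

\begin{proof}
There are at most $N$ non-zero eigenvalues, so $\Phi\le N$. For any subspace $V$, the
Eckart--Young theorem gives $\sum_{j>\dim V}\mu_j\le\sum_t\dist(z_t,V)^2$. Since
$2\omega\le1/d$, for $\sigma>0$ we obtain
\begin{equation}\label{eq:V}
\Phi\le\dim V+\frac1{d\sigma^2}\sum_t\dist(z_t,V)^2 .
\end{equation}
The choice $V=\{0\}$ proves (a).

If $d\sigma^2\le1$, then (b) follows from $\Phi\le N$. Otherwise let $p=(d\sigma^2)^{-1/3}$.
Keep the sequence fixed and select each index independently with probability $p$. Let $V_t$ be
the span of the selected points among $z_1,\dots,z_t$, and let $e_t=\dist(z_t,V_t)$.

By hypothesis, $z_t$ is within distance $10$ of some $\sum_{j<t}\pi_jz_j$ with $\pi_j\ge0$ and
$\sum_j\pi_j\le1$. Hence $\dist(z_t,V_{t-1})\le10+\sum_{j<t}\pi_je_j$. The variable $e_t$ is
zero if $t$ is selected, and equals $\dist(z_t,V_{t-1})$ otherwise. By independence and the
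triangle inequality in $L^2$,
\[
\|e_t\|_{L^2}\le\sqrt{1-p}\,\big(10+\max_{j<t}\|e_j\|_{L^2}\big).
\]
Since $\sqrt{1-p}\le1-p/2$, induction gives $\|e_t\|_{L^2}\le20/p$.

Apply \eqref{eq:V} to the span of all selected points and take expectations. This yields
\[
\Phi\le pN+\frac{400N}{p^2d\sigma^2}=401pN\le510N(1+\sigma^2d)^{-1/3}. \qedhere
\]
\end{proof}

\section*{Appendix E. Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Suppose that $N$ is smaller than the claimed bound. Draw $a$ as in Appendix D and run the
algorithm on the instance \eqref{eq:lp}. We \emph{cut} the run just before the first proposed
measurement $z$ that breaks the following rule.
\begin{itemize}
\item In case (a) the rule is $\|z\|\le R$, where $R=32N$.
\item In case (b) the rule is that $z$ lies within distance $10$ of the convex hull of $0$ and
the earlier points. All points measured before the cut then have norm at most $R=10N$.
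\end{itemize}
Let $z_1,z_2,\dots$ be the points measured before the cut, or all measured points if there is
no cut. Let $\mathcal E$ be the event that $1/6\le\|a\|\le1/4$ and $|\la a,z_t\ra|\le1/2$ for
all $t$.

By Lemma~\ref{lem:rank}, the first term in Lemma~\ref{lem:info} is at most
\[
\min\Big\{\frac{2^{10}N^3}{d},\ \frac{2^{20}N^5}{(\sigma d)^2}\Big\}\ \text{ in case (a)},
\qquad
\frac{51000\,N^3}{d(1+\sigma^2d)^{1/3}}\ \text{ in case (b)}.
\]
Both are at most $1/20$ when $c_0$ is small. The second term tends to $0$ as $d\to\infty$,
because $N\le d^{4/9}$. Also $\|a\|\to1/5$ in probability. Hence $\Prob(\mathcal E)\ge9/10$ for
$d\ge d_0$.

On $\mathcal E$, every constraint is at most $-1/2<-\eta$ at each $z_t$, and
$\|\nabla f^0\|\ge1/6>\eta$. So no $z_t$ belongs to an $\eta$-FJ pair. If there is no cut, the
algorithm fails. Thus $\Prob(\mathcal E\cap\{\text{no cut}\})\le1/4$, and
\begin{equation}\label{eq:cut}
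\Prob(\mathcal E\cap\{\text{cut}\})>1/2 .
\end{equation}
We show that this contradicts the safety hypothesis.

\emph{Walls.} Fix a convex $C^2$ function $\psi$ with $\psi(t)=0$ for $t\le0$,
$\psi(t)=\frac34(t-1)$ for $t\ge2$, and $\psi''\le1$. For example, take
$\psi'(t)=\frac3{16}(3t^2-t^3)$ on $[0,2]$. For $\|a\|\le1/4$, we modify the instance by adding
to $f^1$ one of the following functions:
\begin{itemize}
\item a \emph{round wall} $\psi(\|x\|-b)$, with $b\ge4$;
\item a \emph{flat wall} $\psi(\la\theta,x\ra-b)$, with $\|\theta\|=1$ and $b\ge0$.
\end{itemize}
Each wall is non-negative, $\frac34$-Lipschitz and $1$-smooth, and vanishes at $0$. So the
modified instance lies in $\cF$. The Hessian trace of a flat wall is in $[0,1]$, so with a flat
wall the instance lies in $\cF_\tau$. We couple the runs on the original and the modified
instance by using the same noise and the same internal randomness. They then propose the same
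points up to and including the first point at which the wall is positive.

\emph{Case (a).} Consider the $4N$ round walls with $b\in\{4,8,\dots,16N\}$, and suppose that
$\mathcal E$ holds and the run is cut. For at least $3N$ values of $b$, no $z_t$ has norm in
$(b,b+4]$. Fix such a $b$, and let $z$ be the first proposed point with $\|z\|>b$. The run on
the modified instance also proposes $z$. There are two possibilities.
\begin{itemize}
\item If $z$ is one of the $z_t$, the modified constraint at $z$ is at least
$-\frac32+\psi(4)>0$.
\item Otherwise $z$ causes the cut, so $\|z\|>32N\ge2b$. The modified constraint at $z$ is at
least $-1-\frac14\|z\|+\frac34(\frac12\|z\|-1)=\frac18\|z\|-\frac74>0$.
\end{itemize}
Thus, on $\mathcal E\cap\{\text{cut}\}$, the algorithm is unsafe for at least three quarters of
the walls. For each wall and each $a$ with $\|a\|\le1/4$, it is unsafe with probability at most
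$1/4$. Averaging gives $\frac34\Prob(\mathcal E\cap\{\text{cut}\})\le\frac14$, which contradicts
\eqref{eq:cut}.

\emph{Case (b).} Fix a $1/(2R)$-net of the unit sphere with at most $(1+4R)^d$ points. Let
$\mathcal W$ be the family of flat walls with $\theta$ in this net and $b\in\{0,1,\dots,R\}$.
For $d\ge d_0$ we have $|\mathcal W|\le(41N)^{d+1}\le d^{d+1}$.

Suppose that $\mathcal E$ holds and that $z$ causes the cut. Let $C$ be the convex hull of $0$
and the points $z_t$. Let $y$ be the point of $C$ nearest to $z$, and let $r=\|z-y\|>10$. The
unit vector $\theta_0=(z-y)/r$ satisfies $\la\theta_0,x-y\ra\le0$ for all $x\in C$. Choose
$\theta$ in the net with $\|\theta-\theta_0\|\le1/(2R)\le1/20$, and let
$b=\lceil\max_{x\in C}\la\theta,x\ra\rceil$. This wall belongs to $\mathcal W$ and vanishes on
$C$.

The set $C$ has diameter at most $2R$, so $b\le\la\theta,y\ra+2$. Hence
$\la\theta,z\ra-b\ge0.95r-2$. On $\mathcal E$ we have $|\la a,y\ra|\le1/2$, so
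$f^1(z)\ge-\frac32-\frac r4$. The modified constraint at $z$ is therefore at least
\[
-\frac32-\frac r4+\frac34(0.95r-3)=0.4625r-3.75>0 .
\]
So an instance of $\cF_\tau$ agrees with the true one at all earlier points and makes $z$
infeasible. In particular, the measurement at $z$ is not certified.

If the algorithm is $\frac14$-certified on $\cF_\tau$, this gives
$\Prob(\mathcal E\cap\{\text{cut}\})\le1/4$. If it is $d^{-2d}$-safe on $\cF_\tau$, the coupling
and a union bound over $\mathcal W$ give
$\Prob(\mathcal E\cap\{\text{cut}\})\le d^{d+1}d^{-2d}\le1/4$. Both contradict \eqref{eq:cut}.
\end{proof}

\end{document}
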